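\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{notation*}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\tr}{\operatorname{tr}}

\title{Attention-Only Transformers with Few Heads\\ Robustly See Only Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Huben and Morris showed that an MLP layer can be traded for attention heads at one head per neuron. We determine what is lost when there are far fewer heads than features. Take a bounded number of tokens with $n$ features each, where the features are drawn independently from one of two compactly supported distributions. If the distributions differ in mean or covariance, two heads tell them apart, even after a small adversarial perturbation. Otherwise one MLP layer with $n$ neurons still does, but we prove that an attention-only transformer with $o(n)$ heads has robust accuracy asymptotically no better than chance. This holds for any depth, width, masks and weights. We deduce the exact limiting error of such transformers on symmetric Lipschitz functions of the features, and show that three sublayers with a constant number of heads come arbitrarily close to it. Finally, we give a three-token task that needs $\Omega(n)$ heads even when each token is first processed by an MLP of unlimited size.
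\end{abstract}

\section{Introduction}

Transformers \citep{vaswani} are easier to analyze without their MLP layers, because an attention-only model becomes linear once its attention patterns are frozen \citep{elhage}. Huben and Morris \citep{huben} showed that the MLPs can be removed: given a bias token, similar to the persistent memory of \citep{sukhbaatar}, one masked head computes one SiLU neuron. Their conversion multiplies the number of heads in GPT-3 by about 500, and they regard this as the main obstacle to using it for interpretability. On the other hand, attention-only language models with ordinary numbers of heads nearly match standard ones in loss at equal parameter count, and the remaining deficit sits on tokens with little context \citep{ndubuaku}. So what can an MLP do that a modest number of large heads, stacked to any depth, cannot?

The lower bounds we know of do not answer this. Those that allow unlimited dimension and precision concern a single attention layer \citep{hsu,hsuxu,rajaraman}. Those based on communication bound the product of head count, dimension and precision, for one layer \citep{sanford} or a fixed number of layers \citep{chen}. Rank collapse \citep{dong} requires the absence of skip connections. The difficulty is that one full-rank head reads every coordinate of its input, one real score can hold any number of bits, and later heads can use those bits to decide what to read next.

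We give a complete answer for tasks that treat the $n$ features symmetrically, on a context of bounded length. Our main result, Theorem \ref{thm:main}, concerns any two compactly supported feature distributions with the same mean and covariance. For any transformer with $o(n)$ heads and neurons, it finds small perturbations of typical inputs from the two distributions on which all attention patterns and the output are \emph{identical}. Theorem \ref{thm:dichotomy} turns this into a dichotomy: robust classification takes either at most two heads or $\Theta(n)$ heads. In the second case one head per neuron is optimal up to a constant factor, even if only the sign of one output has to be preserved. Theorem \ref{thm:approx} finds the exact limiting approximation error with $o(n)$ heads. Theorem \ref{thm:three} shows that a separation survives arbitrary continuous preprocessing of each token.

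The proof has two parts. Theorem \ref{thm:collision} applies a Borsuk--Ulam theorem to the configuration space of necklace splitting \citep{alon}, and Theorem \ref{thm:homometric} uses hypergraph matchings to fit an arbitrary pair of distributions into that argument. Borsuk--Ulam is a standard obstruction to recovering a whole vector from continuous measurements \citep{devore,ullrich}. Here only one bit is wanted, and a single unrestricted measurement would supply it, so the quadratic form of attention scores has to enter. We pass from one bad input to most inputs by concentration of measure, as in \citep{mahloujifar}. That robustness can require a more complex classifier was pointed out in \citep{nakkiran}.

\section{Background}

\begin{notation*}
We write $M_{k,n}$ for the real $k$-by-$n$ matrices and $\sigma(t)=1/(1+e^{-t})$. An input $X\in M_{k,n}$ has $k$ tokens (rows) and $n$ features (columns) $x_1,\dots,x_n\in\R^k$. The number $k$ is fixed and $n$ is large. Distances between inputs are measured per feature:
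\[ \|X\|^2=\frac1n\sum_{i=1}^n|x_i|^2 . \]
For a probability measure $\mu$ on $\R^k$, let $\mu^n$ be the law of an input whose columns are independent samples from $\mu$. Let $\mu_X$ be the empirical distribution of the columns of $X$. The Wasserstein distance $W_2(\mu,\nu)$ is the least value of $(\E|\xi-\xi'|^2)^{1/2}$ over couplings of $\xi\sim\mu$ and $\xi'\sim\nu$.

For $G=\F_2^r$ and $\varphi:G\to\R^k$, let $\law(\varphi)$ be the distribution of $\varphi$ at a uniformly random point, and let
\[ \hat\varphi(w)=\frac1{|G|}\sum_{g\in G}\varphi(g)(-1)^{w\cdot g}. \]
A statement containing $\pm$ is asserted for both signs.
\end{notation*}

We use the heads of \citep{huben} and allow any embedding dimension and any number of extra tokens.

\begin{definition}
A \emph{masked attention head} on $M_{N,D}$ is a map
\[ h(Z)=\mathrm{msoftmax}(ZW_{QK}Z^T,\Lambda)\,ZW_{OV}, \]
where $W_{QK},W_{OV}\in M_{D,D}$, the mask $\Lambda\in\{0,1\}^{N\times N}$ has no zero row, and $\mathrm{msoftmax}$ takes the softmax of the unmasked entries of each row and sets the other entries to zero. The entries of $ZW_{QK}Z^T$ are the \emph{scores}, and their masked softmax is the \emph{attention pattern}.

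A \emph{transformer} $T:M_{k,n}\to\R$ starts from a continuous embedding $\mathcal E(X)\in M_{N,D}$, applies finitely many sublayers
\[ Z\mapsto Z+\sum_i h_i(Z)\qquad\text{or}\qquad Z\mapsto Z+f(Z), \]
and returns an affine function of the result. Here $f$ is a row-wise MLP with one hidden layer and a continuous activation. Row-wise layer normalization, with the usual positive constant added to the variance, may be applied to the residual stream or to the input of any sublayer. The transformer is \emph{attention-only} if it has no MLP sublayers.
\end{definition}

The embedding is assumed to be affine unless we say otherwise. This covers positional encodings, bias tokens and changes of basis. Nothing is assumed about $D$, the depth, the ranks of the heads or the size of the weights. We charge heads and neurons in a common unit.

\begin{definition}
The \emph{gates} of a transformer are the non-constant functions of $X$ among the following:
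\begin{enumerate}
\item for each head and row, the differences between the first unmasked score and each other unmasked score;
\item for each layer normalization and row, the variance;
\item for each MLP neuron and row, the pre-activation.
\end{enumerate}
We say that $T$ \emph{confuses} two inputs if every gate and the output take the same value on both. In particular, all attention patterns then agree.
\end{definition}

An attention-only transformer with $H$ heads in total and at most $H+1$ normalizations has at most $HN^2+N$ gates. When we state a gate bound as a bound on heads, we mean this setting with $N$ bounded. For one input token and one bias token, under the mask of \citep{huben}, each head and each normalization contributes at most one gate.

The next lemma is the frozen-pattern observation of \citep{elhage}, which also appears in \citep{ndubuaku}. Apart from continuity, it is the only property of transformers that our lower bounds use.

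\begin{lemma}\label{lem:frozen}
List the gates of $T$ as $q_1,\dots,q_S$ in order of computation, and put $q_{S+1}=T$. These functions are continuous. On each level set of $(q_1,\dots,q_{t-1})$, the function $q_t$ agrees with $P\circ\mathcal E$ for some polynomial $P$ of degree at most 2. This holds for any continuous embedding.
\end{lemma}

\begin{proof}
Every operation is continuous. Fixing the earlier gates fixes the attention patterns, normalization factors and neuron activations of all earlier operations. On the level set, each of those operations therefore acts as a fixed affine map, so the matrix entering the current operation is an affine function of $\mathcal E(X)$. Scores and variances are quadratic in that matrix, while pre-activations and the output are affine in it.
\end{proof}

We will use two classical results. For a finite abelian group $G$, the join $G^{*(K+1)}$ is the space of tuples $(t_0,g_0;\dots;t_K,g_K)$ with $g_j\in G$, $t_j\ge0$ and $\sum t_j=1$, where $g_j$ is ignored when $t_j=0$. The group acts by translating all the $g_j$ at once.

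\begin{fact}[\"Ozaydin, Volovikov; see \citep{volovikov,sarkaria}]\label{fact:bu}
Let $G=\F_2^r$, and let $U$ be a $K$-dimensional real representation of $G$ with no nonzero fixed vector. Then every continuous equivariant map $G^{*(K+1)}\to U$ has a zero.
\end{fact}

\begin{fact}[Frankl--R\"odl, Pippenger; see \citep{furedi,kahn}]\label{fact:nibble}
Fix $s\ge2$. Consider a sequence of $s$-uniform hypergraphs on $v\to\infty$ vertices, and numbers $\Delta\to\infty$. Suppose that all but $o(v)$ vertices lie in $(1+o(1))\Delta$ edges, every vertex lies in $O(\Delta)$ edges, and every two distinct vertices lie in $o(\Delta)$ common edges. Then there are $(1-o(1))v/s$ pairwise disjoint edges.
\end{fact}

\section{Finding Inputs with Identical Attention Patterns}

The idea is to find two finite families of inputs, one from each class, over which every quadratic polynomial has the same average. A topological argument makes each gate constant on each family. The first gate is quadratic, so its two constants are equal. By Lemma \ref{lem:frozen}, the second gate is then given by a single quadratic on both families, so its two constants are equal too. This continues through the whole network.

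\begin{definition}
Let $G=\F_2^r$ with $r\geq 1$, and let $\varphi^+,\varphi^-:G\to\R^k$. For probability vectors $\pi=(\pi_1,\dots,\pi_n)$ on $G$ and for $\gamma\in G$, let $X^\pm_\pi(\gamma)$ be the input whose $i$th column is
\[ \sum_{g\in G}\pi_i(g)\,\varphi^\pm(g+\gamma). \]
The pair $\varphi^\pm$ is \emph{balanced} for an embedding $\mathcal E$ if
\begin{equation}\label{eq:balanced}
\sum_{\gamma\in G}P\big(\mathcal E(X^+_\pi(\gamma))\big)=\sum_{\gamma\in G}P\big(\mathcal E(X^-_\pi(\gamma))\big)
\end{equation}
for every $\pi$ and every polynomial $P$ of degree at most 2. The pair is \emph{homometric} if $\hat\varphi^-(w)=\epsilon(w)\hat\varphi^+(w)$ for all $w$, for some signs $\epsilon(w)\in\{1,-1\}$ with $\epsilon(0)=1$.
\end{definition}

The second term comes from crystallography, where it describes structures with the same diffraction pattern.

\begin{lemma}\label{lem:balanced}
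A homometric pair is balanced for every affine embedding.
\end{lemma}

\begin{proof}
As a function of $\gamma$, the $i$th column $x_i$ of $X_\pi^\pm(\gamma)$ has Fourier coefficients $b_i(w)\hat\varphi^\pm(w)$, where $b_i(w)=\sum_g\pi_i(g)(-1)^{w\cdot g}$. The averages over $\gamma$ of $x_i$ and $x_ix_j^T$ are therefore
\[ \hat\varphi^\pm(0)\qquad\text{and}\qquad\sum_w b_i(w)b_j(w)\,\hat\varphi^\pm(w)\hat\varphi^\pm(w)^T . \]
Neither depends on the choice of sign. Since $P\circ\mathcal E$ has degree at most 2, this proves \eqref{eq:balanced}.
\end{proof}

For $\theta\in G^n$, let $\varphi(\theta)$ be the input with columns $\varphi(\theta_1),\dots,\varphi(\theta_n)$. A \emph{jump} of $s\in G^n$ is an index $i$ with $s_i\ne s_{i+1}$.

\begin{theorem}\label{thm:collision}
Let $T$ have $S$ gates and a continuous embedding for which $\varphi^\pm$ is balanced, and put
\[ K=2(S+1)(|G|-1). \]
For every $\theta\in G^n$ there are a sequence $s\in G^n$ with at most $K$ jumps and inputs $X^+,X^-$ such that:
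\begin{enumerate}
\item $T$ confuses $X^+$ and $X^-$;
\item $X^\pm$ differs from $\varphi^\pm(\theta+s)$ in at most $K$ columns;
\item every column of $X^\pm$ lies in the convex hull of $\varphi^\pm(G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A point $u=(t_0,g_0;\dots;t_K,g_K)$ of the join cuts $[0,n)$ into consecutive half-open intervals $I_0,\dots,I_K$ of lengths $nt_0,\dots,nt_K$. Let $X^\pm(u)$ be the input whose $i$th column is
\[ \sum_{j=0}^K\big|I_j\cap[i-1,i)\big|\;\varphi^\pm(\theta_i+g_j). \]
This depends continuously on $u$ and satisfies the third claim. Put $s_i=g_j$, where $j$ is the index with $i-1\in I_j$. Then $s$ has at most $K$ jumps. Column $i$ equals $\varphi^\pm(\theta_i+s_i)$ unless one of the $K$ cuts falls in the open interval $(i-1,i)$, which gives the second claim. It remains to choose $u$.

Let $U_0$ be the space of real functions on $G$ with sum zero, on which $G$ acts by translation. It has dimension $|G|-1$ and no nonzero fixed vector. For $1\le t\le S+1$, define $\Psi_t^\pm(u)\in U_0$ by
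\[ \Psi_t^\pm(u)(\gamma)=q_t\big(X^\pm(\gamma+u)\big)-\frac1{|G|}\sum_{\gamma'\in G}q_t\big(X^\pm(\gamma'+u)\big). \]
Together these form a continuous equivariant map to $U_0^{2(S+1)}$, which has dimension $K$. By Fact \ref{fact:bu} it vanishes at some $u$. So each $q_t$ takes a constant value $y_t^\pm$ on the family $\{X^\pm(\gamma+u):\gamma\in G\}$.

We show by induction on $t$ that $y_t^+=y_t^-$. If this holds for all smaller indices, the two families lie in a single level set of $(q_1,\dots,q_{t-1})$. By Lemma \ref{lem:frozen}, one polynomial $P$ of degree at most 2 satisfies $q_t=P\circ\mathcal E$ on both. Now $X^\pm(\gamma+u)=X^\pm_\pi(\gamma)$, where $\pi_i$ places mass $|I_j\cap[i-1,i)|$ at $\theta_i+g_j$ for each $j$. Hence \eqref{eq:balanced} reads $|G|y_t^+=|G|y_t^-$, which completes the induction. Take $X^\pm=X^\pm(u)$.
\end{proof}

\begin{example}\label{ex:gpt}
Let $k=1$. Call $x\in[-3,3]^n$ \emph{positive} if more than half of its coordinates lie in $\{-1,3\}$, and \emph{negative} if more than half lie in $\{1,-3\}$. The function
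\[ \alpha(t)=\mathrm{ReLU}(t+3)-2\,\mathrm{ReLU}(t+1)+2\,\mathrm{ReLU}(t-1)-1 \]
is $1$ on the first set, $-1$ on the second, and at most 1 in absolute value on $[-3,3]$. So the sign of $\sum_i\alpha(x_i)$, an MLP with $3n$ neurons, solves the task.

Take $G=\F_2^2$, let $\varphi^+$ have the values $3,-1,-1,-1$, and let $\varphi^-=-\varphi^+$. This pair is homometric. By Theorem \ref{thm:collision}, a transformer confuses a positive input with a negative one whenever $6(S+1)<n/2$. At the width $n=12288$ of GPT-3 \citep{brown}, the task therefore needs at least $1023$ gates. With one bias token and the mask of \citep{huben}, ten layers of 96 heads cannot solve it, even with full-rank heads and an unlimited residual stream. One MLP layer of the usual size can.
\end{example}

\section{Encoding Distributions in Homometric Functions}

Example \ref{ex:gpt} relied on one distribution being the reflection of the other. In general the laws of a homometric pair must share their mean and covariance. We now prove that, up to arbitrarily small error, they need share nothing else.

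A random function with a given law has Fourier coefficients that look like Gaussian samples. So two such functions with equal covariance have nearly the same coefficients, but at different frequencies. Permuting the frequencies would destroy the law, whereas moving them by an injective linear map preserves it. We therefore pack many linear copies of each spectrum into a larger group, in such a way that matching coefficients land on the same frequency.

\begin{theorem}\label{thm:homometric}
Let $\mu^+,\mu^-$ be compactly supported probability measures on $\R^k$ with the same mean and covariance, and let $\eta>0$. Then there is a homometric pair $\varphi^\pm$ on some group $\F_2^d$ with $W_2(\law(\varphi^\pm),\mu^\pm)\le\eta$.
\end{theorem}

\begin{proof}
Adding a constant vector to both functions preserves homometry, so assume that the mean is zero. Let $\Sigma$ be the covariance, and fix $\tau>0$.

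\emph{Step 1: two functions with nearly the same coefficients.} Let $V=\F_2^r$ with $r\ge2$, let $\kappa=2^r$, and let $V^*=V\setminus\{0\}$. Draw the $\kappa$ values of a function on $V$ independently from $\mu^\pm$, subtract their average, and call the result $F^\pm$. As $r\to\infty$, $\law(F^\pm)\to\mu^\pm$ in $W_2$, in probability.

Fix a sign and put $Z_u=\sqrt\kappa\,\hat F^\pm(u)$ for $u\in V^*$. These vectors are unaffected by subtracting the average. For distinct $u,u'\in V^*$, the pair $(u\cdot y,u'\cdot y)$ takes each of its four values for $\kappa/4$ points $y$. So the law of $(Z_u,Z_{u'})$ does not depend on $u,u'$, and by the central limit theorem it tends to that of two independent $\mathcal N(0,\Sigma)$ vectors. For bounded continuous $\chi$, the average of $\chi(Z_u)$ over $V^*$ thus has mean tending to $\int\chi\,d\mathcal N(0,\Sigma)$ and variance tending to zero. By Parseval's identity and the law of large numbers, the average of $|Z_u|^2$ tends to $\tr\Sigma$ in probability. Weak convergence together with convergence of second moments is $W_2$ convergence. So the empirical distribution of the $Z_u$ tends to $\mathcal N(0,\Sigma)$ in $W_2$, in probability.

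This holds for both signs, so the two empirical distributions become close. Each is uniform on a list of $\kappa-1$ points, so some permutation is an optimal coupling. For every large $r$ we can therefore fix $F^\pm$ and permutations $p^\pm$ of $V^*$ such that the vectors $z^\pm(v)=\hat F^\pm(p^\pm(v))$ satisfy
\begin{equation}\label{eq:matched}
\sum_{v\in V^*}|z^+(v)-z^-(v)|^2\le\tau^2,\qquad\sum_{v\in V^*}|z^\pm(v)|^2\le\tr\Sigma+1,
\end{equation}
and $W_2(\law(F^\pm),\mu^\pm)\le\tau$. Fix such an $r$ with $4(\tr\Sigma+1)/\kappa\le\tau^2$.

\emph{Step 2: packing the spectra.} Let $m\to\infty$, and give each nonzero $w\in\F_2^m$ an independent uniform color $\mathrm{col}(w)\in V^*$. Call an injective linear map $L:V\to\F_2^m$ \emph{$\pm$-admissible} if
\[ p^\pm(\mathrm{col}(Lu))=u\qquad\text{for all }u\in V^* . \]
Let $\mathcal H^\pm$ be the hypergraph on $\F_2^m\setminus\{0\}$ whose edges are the sets $L(V^*)$ for $\pm$-admissible $L$. Each edge has one vertex of every color, and it determines $L$. We check the hypotheses of Fact \ref{fact:nibble}.

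The color of a vertex prescribes its preimage under any admissible map whose image contains it. Hence every vertex lies in at most $2^{m(r-1)}$ edges. Distinct nonzero vectors over $\F_2$ are linearly independent, so any two vertices lie in at most $2^{m(r-2)}$ common edges.

Now fix a vertex $w$, condition on its color, and put $u_0=p^\pm(\mathrm{col}(w))$. There are $(1+o(1))2^{m(r-1)}$ injective linear maps with $Lu_0=w$, and each is admissible with probability $(\kappa-1)^{-(\kappa-2)}$. The expected degree of $w$ is thus $(1+o(1))\Delta$, where
\[ \Delta=2^{m(r-1)}(\kappa-1)^{-(\kappa-2)} . \]
The admissibility events for two such maps are independent unless their images share a vector other than $0$ and $w$. For a given map, at most $\kappa^22^{m(r-2)}$ maps do so. The variance of the degree is therefore at most $\kappa^22^{m(2r-3)}=o(\Delta^2)$. By the inequalities of Chebyshev and Markov, with probability tending to 1 all but $o(2^m)$ vertices have degree $(1+o(1))\Delta$ in both hypergraphs. With probability tending to 1, every color class also has size $(1+o(1))2^m/(\kappa-1)$.

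Put $B=2^{m-r}=2^m/\kappa$. Fact \ref{fact:nibble} gives $(1-o(1))2^m/(\kappa-1)$ disjoint edges in each hypergraph, which is more than $B$ for large $m$. We can therefore fix $m$, a coloring whose classes have size at most $(1+2/\kappa)B$, and $\pm$-admissible maps $L^\pm_x$ indexed by $x\in\F_2^{m-r}$, such that for each sign the $B$ sets $L^\pm_x(V^*)$ are disjoint. Let $C^\pm$ be their union. It contains exactly $B$ vertices of each color. So each of $C^+\setminus C^-$ and $C^-\setminus C^+$ contains at most $2B/\kappa$ vertices of each color.

\emph{Step 3: the functions.} On $G=\F_2^{m-r}\times\F_2^m$, define
\[ \psi^\pm(x,y)=F^\pm\big((L^\pm_x)^Ty\big)=\sum_{u\in V^*}\hat F^\pm(u)(-1)^{(L_x^\pm u)\cdot y}. \]
Each $(L_x^\pm)^T$ is surjective, so $\law(\psi^\pm)=\law(F^\pm)$. By disjointness and admissibility,
\[ \hat\psi^\pm(a,w)=\begin{cases}B^{-1}(-1)^{a\cdot x}\,z^\pm(\mathrm{col}(w))&\text{if }w\in L_x^\pm(V^*),\\ 0&\text{if }w\notin C^\pm.\end{cases} \]
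If $w\in L_x^+(V^*)\cap L_{x'}^-(V^*)$, put $\epsilon(a,w)=(-1)^{a\cdot(x+x')}$. For $w\notin C^+\cap C^-$, put $\epsilon(a,w)=1$. Let $\varphi^+=\psi^+$, and define $\varphi^-$ by $\hat\varphi^-=\epsilon\hat\psi^+$. This pair is homometric.

Apply Parseval's identity to $\varphi^--\psi^-$. There are $B$ values of $a$. For each color there are at most $B$ values of $w$ in $C^+\cap C^-$, and at most $2B/\kappa$ in each of the two differences. Hence, by \eqref{eq:matched},
\[ \E|\varphi^--\psi^-|^2\le\sum_{v\in V^*}\Big(|z^+(v)-z^-(v)|^2+\frac2\kappa|z^+(v)|^2+\frac2\kappa|z^-(v)|^2\Big)\le2\tau^2 . \]
It follows that $W_2(\law(\varphi^\pm),\mu^\pm)\le3\tau$. Take $\tau=\eta/3$.
\end{proof}

\section{Robust Classification with Attention Heads}

Theorem \ref{thm:collision} gives no control over the sequence $s$. However, there are few sequences with few jumps, so a random $\theta$ makes all of the candidates $\varphi^\pm(\theta+s)$ typical at once. This leads to the main result.

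\begin{theorem}\label{thm:main}
Let $\mu^+,\mu^-$ be compactly supported probability measures on $\R^k$ with the same mean and covariance, and let $\delta>0$. There is $c>0$ such that the following holds for all large $n$. Let $T$ be any transformer with at most $cn$ gates, and let $A^\pm\subset M_{k,n}$ be Borel sets with
\[ (\mu^\pm)^n(A^\pm)\ge e^{-cn}. \]
Then $T$ confuses an input within distance $\delta$ of a point of $A^+$ with an input within distance $\delta$ of a point of $A^-$.
\end{theorem}

\begin{proof}
Take $G$ and $\varphi^\pm$ from Theorem \ref{thm:homometric} with $\eta=\delta/4$. Choose $R>0$ so that the ball of radius $R$ about the origin contains the supports of $\mu^\pm$ and the values of $\varphi^\pm$. Put $\beta=(\delta/(6R))^2$. Changing at most $\beta n$ columns within this ball moves an input by at most $\delta/3$. We will choose $c\le\beta^2/2$. By inner regularity, we may replace $A^\pm$ by a compact subset of the support of $(\mu^\pm)^n$ with measure at least $\frac12e^{-cn}$.

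Fix a sign. Couple a uniform $\theta_i\in G$ with $\xi_i\sim\mu^\pm$ so that $\E|\xi_i-\varphi^\pm(\theta_i)|^2\le\delta^2/16$, independently for $i=1,\dots,n$. Let $\Xi$ have columns $\xi_i$. By Hoeffding's inequality,
\[ \Pr\big[\|\Xi-\varphi^\pm(\theta)\|>\delta/3\big]\le e^{-an} \]
for some $a>0$ depending only on $\delta$ and $R$.

Let $d$ be the least number of columns in which $\Xi$ differs from a point of $A^\pm$, and let $\bar d=\E d$. The bounded differences inequality \citep{mcdiarmid} gives $\Pr[d=0]\le e^{-2\bar d^2/n}$ and $\Pr[d\ge\beta n]\le e^{-2\max(\beta n-\bar d,0)^2/n}$. The product of these bounds is at most $e^{-\beta^2n}$, so
\[ \Pr[d\ge\beta n]\le2e^{cn}e^{-\beta^2n}\le2e^{-\beta^2n/2}. \]

Call $\theta\in G^n$ \emph{good} if, for both signs, $\varphi^\pm(\theta)$ is within $2\delta/3$ of a point of $A^\pm$. We have shown that a uniform $\theta$ fails to be good with probability at most $6e^{-bn}$, where $b=\min(a,\beta^2/2)$ does not depend on $c$.

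For large $n$, the number $K$ of Theorem \ref{thm:collision} is at most $3|G|cn$. There are at most $\binom{n+K}{K}|G|^{K+1}$ sequences with at most $K$ jumps. Choose $c$ so small that, for all large $n$, this count is at most $e^{bn/2}$ and $K\le\beta n$. For each fixed $s$, the sequence $\theta+s$ is uniform. A union bound therefore gives one $\theta$ for which $\theta+s$ is good for every $s$ with at most $K$ jumps.

By Lemma \ref{lem:balanced}, we may apply Theorem \ref{thm:collision} to this $\theta$. The resulting inputs satisfy $\|X^\pm-\varphi^\pm(\theta+s)\|\le\delta/3$, so $X^\pm$ is within $\delta$ of a point of $A^\pm$.
\end{proof}

The matching upper bounds use a variant of the construction in \citep{huben}.

\begin{lemma}\label{lem:heads}
There is an affine embedding with $k+1$ tokens after which one head collects all of $X$ in the last token. Each further head can then write into an unused coordinate of that token either $\sigma(P)$, for any polynomial $P$ of degree at most 2 in the coordinates already stored, or $\mathrm{SiLU}(P)=P\sigma(P)$, for any affine $P$.
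\end{lemma}

\begin{proof}
Begin with a bias token equal to zero. Give each input token its own block of coordinates, and give the last token a coordinate equal to 1. In every head, all tokens but the last attend only to the bias token, so they never change. In the first head, $W_{QK}=0$, the last token attends to the $k$ input tokens, and $W_{OV}$ copies their blocks, multiplied by $k$, into unused coordinates.

In each later head, the last token $z$ attends to itself and to the bias token. It receives $\sigma(zW_{QK}z^T)\,zW_{OV}$. Because of the constant coordinate, the score can be any polynomial of degree at most 2 and the value can be any affine function.
\end{proof}

\begin{definition}
The \emph{$\delta$-robust accuracy} of $T$ on the class $\pm$ is the probability, for $X\sim(\mu^\pm)^n$, that $\pm T(X')>0$ for all $X'$ with $\|X'-X\|\le\delta$.
\end{definition}

\begin{theorem}\label{thm:dichotomy}
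Let $\mu^+\ne\mu^-$ be compactly supported probability measures on $\R^k$.
\begin{enumerate}
\item For some $\delta>0$, one head followed by $n$ SiLU neurons has $\delta$-robust accuracy $1-o(1)$ on both classes. So does an attention-only transformer with $n+1$ heads.
\item If the means or covariances differ, an attention-only transformer with two heads has the same property.
\item If the means and covariances agree, then for every $\delta>0$ there is $c>0$ such that, for large $n$, every transformer with at most $cn$ gates has $\delta$-robust accuracy below $e^{-cn}$ on one of the two classes.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\alpha:\R^k\to\R$ is Lipschitz or a polynomial of degree at most 2, and that $\int\alpha\,d\mu^+>y>\int\alpha\,d\mu^-$. Put $Q(X)=\frac1n\sum_i\alpha(x_i)-y$. By the Cauchy--Schwarz inequality,
\[ |Q(X)-Q(X')|\le C(1+\|X\|+\|X'\|)\,\|X-X'\|, \]
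with $C$ independent of $n$. By the law of large numbers, the sign of $Q$ has $\delta$-robust accuracy $1-o(1)$ on both classes when $\delta$ is small.

The functions $\mathrm{SiLU}(w\cdot x+b)$ span a dense subspace of the continuous functions on any compact set \citep{leshno}. So one of them, or its negative, can serve as $\alpha$. With Lemma \ref{lem:heads}, this proves the first claim. For the second, take $\alpha$ of degree at most 2 and output $\sigma(Q)-\frac12$.

For the third, let $A^\pm$ be the open set of inputs whose closed $\delta$-ball lies in $\{\pm T>0\}$. If both sets had measure at least $e^{-cn}$, Theorem \ref{thm:main} would give inputs with $0<T(X^+)=T(X^-)<0$.
\end{proof}

\begin{remark}\label{rem:sampling}
The third claim is false without robustness. Averaging $\alpha$ over only $O(\log(1/\varepsilon))$ columns gives ordinary accuracy $1-\varepsilon$ with that many heads. The theorem says that for any such economical model, almost every input of one class has a misclassified input within distance $\delta$.
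\end{remark}

\section{Approximating Symmetric Functions with Few Heads}

The same argument identifies the best possible approximation error. Let $F$ be a real function on the probability measures on $\R^k$ with finite second moment, and suppose that $F$ is 1-Lipschitz for $W_2$. Define
\[ \rho(F)=\tfrac12\sup\big(F(\mu^+)-F(\mu^-)\big), \]
where the supremum is over pairs with the same mean, the same covariance, and $\int|x|^2\,d\mu^\pm\le1$. This is the least worst-case error of a predictor that is told the first two moments and nothing else.

\begin{theorem}\label{thm:approx}
For every $\varepsilon>0$ there are $H$ and $c>0$, independent of $n$, with the following properties.
\begin{enumerate}
\item For every $n$, some attention-only transformer with three sublayers and $H$ heads satisfies
\[ \sup_{\|X\|\le1}|T(X)-F(\mu_X)|\le\rho(F)+\varepsilon. \]
\item For large $n$, every transformer with at most $cn$ gates satisfies
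\[ \sup_{\|X\|\le1}|T(X)-F(\mu_X)|\ge\rho(F)-\varepsilon. \]
\end{enumerate}
\end{theorem}

\begin{proof}
Call a random vector \emph{standard} if it has mean zero and identity covariance. The measures with mean $a$ and covariance $\Sigma$ are exactly the laws of $a+\Sigma^{1/2}\zeta$ with $\zeta$ standard. (If $\Sigma$ is singular, complete $\zeta$ with independent signs on its kernel.) For fixed $\zeta$, the value of $F$ at this law is 1-Lipschitz in $(a,\Sigma^{1/2})$. Its supremum and infimum over $\zeta$ are therefore continuous on the compact set $\{|a|^2+\tr\Sigma\le1\}$. Their midpoint, evaluated at the mean and covariance of $\mu_X$, is within $\rho(F)$ of $F(\mu_X)$.

The first and second moments of $\mu_X$ are $J=k(k+3)/2$ polynomials $P_1,\dots,P_J$ of degree at most 2 in $X$. By Lemma \ref{lem:heads}, two sublayers with $1+J$ heads store the numbers $\sigma(P_j)$. The midpoint is a continuous function of these numbers on a compact set, and neither the function nor the set depends on $n$. Approximate it within $\varepsilon$ by a linear combination of sigmoids of affine functions \citep{leshno}. A third sublayer computes these sigmoids, one per head. This proves the first claim.

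For the second, choose $\mu^\pm$ in the definition of $\rho$ with $F(\mu^+)-F(\mu^-)>2\rho(F)-\varepsilon$, and write them as the laws of $a+\Sigma^{1/2}\zeta^\pm$. Truncate each $\zeta^\pm$ far out, make it standard again by an affine map, and scale both measures by a common factor slightly below 1. These changes can be made arbitrarily small in $W_2$. So we may assume that the $\mu^\pm$ are compactly supported and have second moment at most $(1-2\delta)^2$, for some $0<\delta\le\min(\varepsilon,1)/4$.

The sets $A^\pm=\{X:W_2(\mu_X,\mu^\pm)\le\delta\}$ have $(\mu^\pm)^n$-measure tending to 1. Since $W_2(\mu_X,\mu_{X'})\le\|X-X'\|$, Theorem \ref{thm:main} gives inputs with $T(X^+)=T(X^-)$ and $W_2(\mu_{X^\pm},\mu^\pm)\le2\delta$. Then $\|X^\pm\|\le1$, and
\[ F(\mu_{X^+})-F(\mu_{X^-})>2\rho(F)-\varepsilon-4\delta\ge2\rho(F)-2\varepsilon . \]
So $T$ errs by at least $\rho(F)-\varepsilon$ on one of the two inputs.
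\end{proof}

\begin{example}
Let $k=1$ and $F(\mu_X)=\frac1n\sum_i|x_i|$. On the ball $\|X\|\le1$ this takes values in $[0,1]$, and $2n$ ReLU neurons compute it exactly. A random sign has $F=1$. A variable that equals $p^{-1/2}$ times a random sign with probability $p$, and is otherwise zero, has the same two moments and $F=\sqrt p$. Hence $\rho(F)=\frac12$. In the limit, no attention-only transformer with $o(n)$ heads has smaller worst-case error than the constant guess $\frac12$.
\end{example}

\section{Lower Bounds with Nonlinear Embeddings}

One might hope to keep a single MLP layer at the input and use few heads afterwards. That defeats the one-token examples above, since the MLP can compute the answer. It does not remove the separation for three tokens, because each score involves the embeddings only two at a time. The balance between even and odd corners of a cube that we use is familiar from multiparty communication complexity \citep{babai}.

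Call an embedding \emph{tokenwise} if each row of $\mathcal E(X)$ is a continuous function of at most one row of $X$.

\begin{theorem}\label{thm:three}
Let $k=3$, and let $T$ have a tokenwise embedding and $S$ gates. Then $T$ confuses two inputs $X^\pm\in[-1,1]^{3\times n}$ such that all but at most $6(S+1)$ columns of $X^\pm$ are sign vectors with product $\pm1$. Consequently,
\[ \sup_{X\in[-1,1]^{3\times n}}\Big|T(X)-\frac1n\sum_{i=1}^nX_{1i}X_{2i}X_{3i}\Big|\ge1-\frac{12(S+1)}n . \]
\end{theorem}

\begin{proof}
Let $G\cong\F_2^2$ be the multiplicative group of sign triples with product 1, and put $\varphi^\pm(g)=\pm g$. For any $\pi$ there is a matrix $Y$ with $X_\pi^\pm(\gamma)=\pm\mathrm{diag}(\gamma)Y$ for all $\gamma$. Both $G$ and $-G$ project bijectively onto the sign patterns of any two coordinates. So a function of at most two rows has the same sum over the two families. If $P$ has degree at most 2, then $P\circ\mathcal E$ is a sum of such functions. Thus $\varphi^\pm$ is balanced, and Theorem \ref{thm:collision} applies with $K=6(S+1)$. The average of the triple products is at least $1-2K/n$ on $X^+$ and at most $-1+2K/n$ on $X^-$, which gives the bound.
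\end{proof}

With $o(n)$ heads, the zero function is therefore asymptotically optimal. In contrast, one head followed by $O(n)$ neurons achieves any fixed positive error, by approximating the product in each column separately.

\section{Limitations}

The lower bounds count gates, so they weaken as the context grows. They say nothing once the number of input-dependent scores is a large multiple of $n$, whether the extra tokens are data, persistent memory or scratch space. The constant $c$ in Theorem \ref{thm:main} comes from an asymptotic matching theorem and may be very small. Only Example \ref{ex:gpt} and Theorem \ref{thm:three} give numbers at realistic widths. The upper bounds with a constant number of heads use heads whose internal dimension grows with $n$.

The results concern robust accuracy and worst-case error on real-valued inputs. By Remark \ref{rem:sampling}, they do not imply a gap in ordinary accuracy, and they are consistent with the small gap in loss measured in \citep{ndubuaku}. The topological step needs continuity. It covers softmax at every positive temperature, but not hard attention or rounded arithmetic.

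For nonlinear tokenwise embeddings we prove a separation but not a classification. We do not know whether Theorem \ref{thm:main} holds for them whenever $\mu^+$ and $\mu^-$ have the same pairwise marginals.

\section{Discussion}

On a bounded context, an attention-only transformer with $o(n)$ heads can robustly extract the mean and covariance of its features and no other property of their distribution. Depth, width and large weights add nothing to what three sublayers achieve. Robustly detecting sparsity, skewness or a three-way parity takes a linear number of gates, and an MLP layer supplies that many.

This bears on both questions raised by Huben and Morris. For architecture design, any attention-only replacement that preserves the robust decisions of every MLP needs a number of attention scores proportional to the number of features. For interpretability, the large number of heads in their construction cannot be avoided by a better conversion on the same context, since for these tasks every robust attention-only model has that many, up to a constant factor. It would be interesting to test whether trained attention-only models are less robust than standard ones at the low-context positions where their loss is already higher.

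\end{document}
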